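\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Capa}{\mathsf{Cap}_{q,M}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Private Multiple Linear Computation with Limited Access: Asymptotic Capacity without Collusion and Bounds with Collusion}
\author{Claude}
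\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private multiple linear computation (PMLC), a user computes $P$ linear combinations of $M$ files replicated on $N$ servers. The coefficients are hidden from any $T$ servers, and any $S$ servers may fail to respond. We determine how the download depends on the fraction $\rho$ of the data that each server may read. Storage is uncoded, the query determines which symbols are read, and the file length is unrestricted. For $T=1$ and $N\rho\geq S+1$, the capacity tends to $1-1/((N-S)\rho)$ as the number of files and the field size grow. No scheme exists for smaller $\rho$. The converse covers nonlinear schemes. For every $T<N-S$, over sufficiently large fields, a rate independent of $M$ is achievable as soon as $N\rho>S+1$, whereas the scheme of Zhu, Li, Tang, and Deng needs $N\rho\geq S+T+1$. For $S=0$ this rate is asymptotically optimal within a factor of $3$, and the factor tends to $1$ at the threshold. The constructions use very long files, and they save reads rather than arithmetic operations.
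\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{iding} a computation from the servers that perform it has two costs. The user downloads more than the result, and the servers process the same data several times over. The first cost is well understood for linear computations. This paper studies the second, and the extent to which one can be traded for the other.

Private linear computation was introduced in \cite{SJpc,MMA}. A user wants a linear combination of $M$ files held by $N$ servers and must hide its coefficients. Sun and Jafar \cite{SJpc} showed that, without collusion, this needs no more download than private information retrieval (PIR) of a single file. Later work treated coded storage \cite{Obead}, colluding servers \cite{Karpuk}, and several combinations at once \cite{Gholami}. The last problem is called private multiple linear computation (PMLC). In all of these works the objective is the download.

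Zhu, Li, Tang, and Deng \cite{ZLTD} asked for the tradeoff between communication and computation in PMLC with $T$ colluding and $S$ unresponsive servers. Their scheme places zeros in the queries, so that each server touches only a fraction $\rho$ of the data. Its rate, the number of desired symbols per downloaded symbol, is
\begin{equation}\label{eq:old}
\frac{N\rho-S-T}{N-S},\qquad N\rho\in\{S+T+1,\ldots,N\}.
\end{equation}
They give no lower bound that involves the servers' work. The requirement $N\rho\geq S+T+1$ looks unavoidable, since data handled by only $T$ responsive servers seems impossible to protect. For fixed assignments of data to servers, this intuition is confirmed by the results on graph-based storage \cite{JJ,HJ}; see also \cite{AKT}.

We measure a server's work by the number of stored symbols it reads. This measure was studied for PIR in \cite{BIM,ZYES}, and it bounds the number of arithmetic operations from below. Zhang, Yaakobi, Etzion, and Schwartz \cite{ZYES} posed the problem of finding the exact tradeoff between rate and access in PIR. The constructions in \cite{BIM,ZYES}, and those in \cite{RRT} for non-private computation, reduce access by storing redundancy. Xu and Zhang \cite{XZ} bound the access of linear PIR schemes that achieve capacity. Here, as in \cite{ZLTD}, each server stores the files and nothing else.

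Our main contribution is the exact tradeoff between download and access for $T=1$, for all $N,S,P$, in the limit of many files and large fields and with unrestricted file length. We also show that, when the symbols read may depend on the query, the threshold for a nonvanishing rate is $N\rho=S+1$, however large $T<N-S$ is. For $T\geq2$ we bound the capacity on both sides and determine it on an interval of $\rho$. The full curve for $T\geq 2$ remains open.

Several ingredients come from earlier work. Treating all possible demands symmetrically under a secret permutation of the symbols is due to \cite{SJpc}. The product indexing in our first scheme resembles that of array codes \cite{YB}. Our schemes for colluding servers use the coded caching multicast of \cite{MAN}, which was applied to linear functions in \cite{Wan} and has also guided query design in \cite{Gholami}. The converse applies Fujishige's lexicographically optimal base \cite{Fuj} to the entropy of each answer.

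\subsubsection*{Notation}
We write $[m:n)=\{m,\ldots,n-1\}$ and $a^+=\max\{a,0\}$. Entropies are in $q$-ary units. The number of responsive servers is $N'=N-S$. All limits, and the symbol $o(1)$, refer to $\min\{q,M\}\to\infty$ with $N,S,T,P,\rho$ fixed. Error terms are uniform in the file length and in the scheme.

\section{Problem Formulation}

Each of $N$ servers stores a uniformly random matrix $\bW\in\Fq^{M\times L}$, whose rows are the files. Let $\Omega=[0:M)\times[0:L)$ be the set of its positions, and let $\bW_{\cY}$ denote the entries in $\cY\subseteq\Omega$. The user holds $\bC\in\Fq^{P\times M}$ and wants $\bC\bW$. We assume $1\leq T<N'$. A scheme has three phases.
\begin{enumerate}
\item \emph{Query Phase:} The user draws queries $\cQ_0,\ldots,\cQ_{N-1}$ from a distribution that depends on $\bC$, independently of $\bW$.
\item \emph{Answer Phase:} The query $\cQ_n$ determines a set $\cX_n\subseteq\Omega$ that server $n$ reads. Its answer $\bA_n$ is an arbitrary function of $\cQ_n$ and $\bW_{\cX_n}$.
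\item \emph{Decoding Phase:} The user collects $N'$ of the answers and decodes.
\end{enumerate}
Two constraints must hold.
\begin{itemize}
\item \textbf{Correctness:} For every $\bC$ and every realization of the queries, any $N'$ answers determine $\bC\bW$.
\item \textbf{Privacy:} The joint distribution of any $T$ queries is the same for all $\bC$.
\end{itemize}
We use two metrics. By privacy, neither depends on $\bC$.
\begin{enumerate}
\item The \emph{download cost} is $D=\max_{|\mathcal N|=N'}\sum_{n\in\mathcal N}H(\bA_n|\cQ_n)$, and the \emph{rate} is $PL/D$. Our schemes attain their rates even if $D$ counts transmitted symbols.
\item A scheme has \emph{access} $\rho$ if $\EE|\cX_n|\leq\rho ML$ for every $n$. Our schemes meet this bound for every query.
\end{enumerate}
The capacity $\Capa(\rho)$ is the supremum of the rate over all $L$ and all schemes with access $\rho$. It is $0$ if there is no such scheme.

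There is no scheme when $N\rho<S+1$. Indeed, if $\bC$ has no zero column, then $\bC\bW$ depends on every symbol, so every symbol must have at least $S+1$ readers. From now on $(S+1)/N\leq\rho\leq1$.

\section{Main Results and Discussions}

Put $q_0=\max\{2N,\binom NS\}$.

\begin{Theorem}\label{thm:exact}
For $T=1$,
\[
\lim\Capa(\rho)=1-\frac{1}{(N-S)\rho}.
\]
Moreover, $\Capa(\rho)$ is at least this value for every $M$ and every $q>q_0$.
\end{Theorem}

For general $T$, let $t\in[0:T)$ be the remainder of $N'$ modulo $T$, and put
\[
s=N'\rho-1\geq0,\qquad \sigma=\frac{N'-T}{N'-1},\qquad \hat\sigma=\sigma+\frac{t(T-t)}{N'(N'-1)}.
\]
Since $t\leq N'-T$, we have $\sigma\leq\hat\sigma<2\sigma$.

\begin{Theorem}\label{thm:collude}
Let $1\leq T<N'$.
\begin{enumerate}
\item[(a)] For every $M$ and every $q>q_0$,
\[
\Capa(\rho)\geq\frac{N-S-T}{N-S-1}\Big(1-\frac1{N\rho-S}\Big).
\]
\item[(b)] We have
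\[
\limsup\Capa(\rho)\leq\min\Big\{1-\frac T{N'},\ \frac{\hat\sigma s}{1+\hat\sigma s}\Big\}.
\]
If $s<1$, then also $\limsup\Capa(\rho)\leq\sigma s/(1-s)^2$.
\item[(c)] If $\rho\geq1-\frac{T-1}{4N}$, then $\lim\Capa(\rho)=1-T/N'$.
\end{enumerate}
\end{Theorem}

These theorems have the following consequences.
\begin{itemize}
\item \emph{Collusion does not move the access threshold.} A positive rate independent of $M$ is achievable whenever $N\rho>S+1$. For $S=0$, the servers together need to read only $1+\epsilon$ copies of the data, even if all but one of them collude.
\item \emph{The bounds under collusion are close.} For $S=0$ the rate in (a) is $\sigma s/(1+s)$, and the bound in (b) is at most $\min\{\sigma,\hat\sigma s\}$. Their ratio is at most $1+\hat\sigma/\sigma<3$, and at most $2$ if $T\mid N$. By the last bound in (b), the ratio tends to $1$ as $N\rho\downarrow1$. For any $S$, the ratio is at most $2$ when $N\rho\geq S+2$.
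\item \emph{The gain is substantial.} Running the scheme of \cite{ZLTD} on each set of $N\rho$ servers, for a separate segment of the files, improves \eqref{eq:old} by a factor $1/\rho$. For $N=10$, $T=3$, $S=1$, and $\rho=1/2$, this raises the rate from $1/9$ to $2/9$. Part (a) gives $9/16$, against an upper bound of $2/3$. At $\rho=3/10$ neither earlier scheme exists, and (a) gives $3/8$.
\item \emph{Computation is harder than retrieval.} For $T=1$ and $S=0$, the PIR scheme of \cite{BEP} has rate $1-1/N$ with expected access $1/N$. At that access the asymptotic capacity of linear computation is $0$, and rate $1-1/N$ requires $\rho=1$. So the equality of the two capacities in \cite{SJpc} fails once access is limited.
\end{itemize}

\begin{Remark}
A circuit with $g$ two-input gates and $\ell$ outputs depends on at most $g+\ell$ inputs. Our converse uses only the total access of the responsive servers. Hence, if they evaluate circuits chosen by their queries and send at most $dPL$ symbols for a fixed $d>1$, they need $(\frac d{d-1}-o(1))ML$ two-input gates in total, in expectation. For $P=T=1$, $S=0$, and $d=1+1/K$ with integer $K<N$, this matches the number of additions in the scheme of \cite{ZLTD} run on $K+1$ servers.
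\end{Remark}

\begin{Remark}
Our constructions do not save arithmetic operations, because a symbol that is read is used many times. Their file length is doubly exponential in $M$, as is that of \cite{SJpc} when all linear combinations may be requested. Queries can be reused along the files, so the upload is negligible as $L\to\infty$. The scheme in (a) uploads only $N(N'-T)PM$ symbols.
\end{Remark}

\section{An Optimal Scheme for Non-Colluding Servers}\label{sec:one}

This section proves the achievability part of Theorem \ref{thm:exact}. We start with an example.

\subsection{Illustrative Example}

Let $N=3$, $S=T=P=1$, and $\rho=2/3$, which is below the range of \eqref{eq:old}. Consider three desired scalars $y_0,y_1,y_2$ and three unknown interference vectors $\mathbf z_0,\mathbf z_1,\mathbf z_2\in\Fq^3$, with indices modulo $3$. Suppose that server $n$ sends
\begin{equation}\label{eq:example}
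\mathbf z_n-(0,0,y_{n+1})\qquad\text{and}\qquad\mathbf z_{n+1}+(y_n,y_{n+1},0).
\end{equation}
The second vector of server $n$ minus the first vector of server $n+1$ is $(y_n,y_{n+1},y_{n+2})$. Thus any two servers give $3$ desired symbols for $12$ downloaded ones.

To realize this privately, take a binary cube with one direction for each possible coefficient vector $\mathbf g\in\Fq^{1\times M}$. A query places a column of $\bW$ at each vertex. For an edge in direction $\mathbf g$, with columns $\mathbf w$ and $\mathbf w'$ at its ends $0$ and $1$, the server adds $-(0,0,\mathbf g\mathbf w')$ at end $0$ and $(\mathbf g\mathbf w,\mathbf g\mathbf w',0)$ at end $1$. It returns the sum accumulated at each vertex.

A user with demand $\mathbf c$ arranges the columns at random into three half-cubes. Server $n$ gets half-cubes $n$ and $n+1$, joined along direction $\mathbf c$. The server sees only a randomly filled cube. Edges in the other directions stay inside a half-cube, so they contribute the same interference at both servers that read it. The answers therefore have the form \eqref{eq:example}. Each server reads $2/3$ of the data, and the rate is $1/4=1-1/(N'\rho)$.

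\subsection{General Description of the Scheme}

Call a list of server sets $(\mathcal R_j)_{j\in[0:J)}$ \emph{balanced} if each has more than $S$ elements and any two subsets of $[0:N)$ of the same size occur equally often. We use two facts.
\begin{enumerate}
\item[(F1)] Give each $j$ the same number of items, a multiple of $N!$. For a set $\mathcal N$ of $N'$ servers, divide the items of $j$ equally among $\mathcal R_j\cap\mathcal N\neq\emptyset$. By symmetry, all servers in $\mathcal N$ receive equally many items.
\item[(F2)] If $q>q_0$, then $\binom NS$ nonzero polynomials over $\Fq$, each of degree at most one in every variable, have a common non-root. This is because their product is nonzero and has degree less than $q$ in every variable.
\end{enumerate}
Since $\Capa$ is nondecreasing and the claimed rate is continuous, we may assume that $\rho$ is rational and $N'\rho>1$.

\begin{Lemma}\label{lem:base}
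Let $q>q_0$. There are positive integers $J,r,u,v$ with $r=\rho J$ and $Pu=(N'\rho-1)v$, injections $\iota_n:[0:r)\to[0:J)$ for $n\in[0:N)$, and matrices $\mathbf B_{k,i}\in\Fq^{v\times Pu}$, with the following property. For unknown $\mathbf y_j\in\Fq^{Pu}$ and $\mathbf z_j\in\Fq^v$, $j\in[0:J)$, the vectors
\begin{equation}\label{eq:base}
\mathbf z_{\iota_n(k)}+\sum_{i\in[0:r)}\mathbf B_{k,i}\,\mathbf y_{\iota_n(i)},\qquad k\in[0:r),
\end{equation}
for any $N'$ values of $n$ determine all the $\mathbf y_j$.
\end{Lemma}

\begin{proof}
First let each server $n$ have its own matrices $\mathbf B^{(n)}_{k,i}$, with indeterminate entries. Take a balanced list whose sets have sizes $\lfloor N\rho\rfloor$ and $\lceil N\rho\rceil$ and mean size $N\rho$. Each server lies in $r=\rho J$ of the sets, and we let $\iota_n$ enumerate them. Choose $u,v$ in the required ratio with $N!\mid v+Pu$.

Fix $N'$ servers. They supply $N'rv=J(v+Pu)$ equations, so the system is square. Apply (F1) with the coordinates of $\mathbf z_j$ and $\mathbf y_j$ as the items of $j$. Each server receives $rv$ unknowns, as many as it has equations. Match each coordinate of a $\mathbf z_j$ that it receives to its unique equation containing that coordinate. Match the coordinates of the $\mathbf y_j$ that it receives to its remaining equations. Set the indeterminates for the latter pairs to $1$, and all others to $0$. The system becomes triangular with unit diagonal, so its determinant is a nonzero polynomial. By (F2), one choice of entries works for all sets of $N'$ servers.

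To make the matrices independent of $n$, take $N$ disjoint copies of this code. In copy $c$, server $n$ plays the role of server $n+c$ modulo $N$. Each server then plays every role once. If it lists its $Nr$ indices in the order of the roles, its matrix is $\operatorname{diag}(\mathbf B^{(0)},\ldots,\mathbf B^{(N-1)})$. Replace $(J,r)$ by $(NJ,Nr)$.
\end{proof}

Let $\mathcal C=\Fq^{P\times M}$ be the set of all demands. Take $L=uJr^{|\mathcal C|-1}$ and cut $\bW$ into \emph{pieces} of $u$ columns. An \emph{address} is a vector $\mathbf a=(a_{\bG})_{\bG\in\mathcal C}\in[0:r)^{\mathcal C}$. Let $\mathbf a[\bG\to i]$ be $\mathbf a$ with coordinate $\bG$ replaced by $i$, and let $\mathbf a_{-\bC}$ be $\mathbf a$ with coordinate $\bC$ deleted.

The user draws a uniformly random bijection $\pi$ from $[0:J)\times[0:r)^{\mathcal C\setminus\{\bC\}}$ to the indices of the pieces. The query to server $n$ is the table
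\begin{equation}\label{eq:query}
\cQ_n(\mathbf a)=\pi\big(\iota_n(a_{\bC}),\mathbf a_{-\bC}\big),\qquad\mathbf a\in[0:r)^{\mathcal C}.
\end{equation}
Write $\bW[\ell]$ for the piece with index $\ell$. For each address, the server returns
\begin{equation}\label{eq:answer}
\bA_n(\mathbf a)=\sum_{\bG\in\mathcal C}\ \sum_{i\in[0:r)}\mathbf B_{a_{\bG},i}\operatorname{vec}\big(\bG\,\bW[\cQ_n(\mathbf a[\bG\to i])]\big)\in\Fq^v.
\end{equation}

\subsection{Performance Analysis}

\subsubsection*{Correctness}
Fix $\mathbf a'\in[0:r)^{\mathcal C\setminus\{\bC\}}$ and define
\[
\mathbf y_j=\operatorname{vec}\big(\bC\,\bW[\pi(j,\mathbf a')]\big),\qquad
\mathbf z_j=\sum_{\bG\neq\bC}\sum_{i\in[0:r)}\mathbf B_{a'_{\bG},i}\operatorname{vec}\big(\bG\,\bW[\pi(j,\mathbf a'[\bG\to i])]\big).
\]
Neither depends on $n$. At the address with $a_{\bC}=k$ and $\mathbf a_{-\bC}=\mathbf a'$, the answer \eqref{eq:answer} equals \eqref{eq:base}. By Lemma \ref{lem:base}, any $N'$ answers determine all the $\mathbf y_j$. As $\mathbf a'$ varies, these make up $\bC\bW$.

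\subsubsection*{Privacy}
The table \eqref{eq:query} is a fixed injection followed by a uniform bijection. For every $\bC$, it is therefore a uniform injection from addresses to indices of pieces.

\subsubsection*{Access and Download Cost}
A server reads $r^{|\mathcal C|}$ of the $Jr^{|\mathcal C|-1}$ pieces, which is a fraction $\rho$. It sends $vr^{|\mathcal C|}$ symbols. The rate is $PuJ/(N'vr)=1-1/(N'\rho)$.

\section{Schemes for Colluding Servers}\label{sec:many}

This section proves Theorem \ref{thm:collude}(a) and the achievability part of (c).

\subsection{Queries and Hints}

Put $K=N'-T$. We use the queries of \cite{ZLTD} with no forced zeros. Stack the columns of $\bW$ in groups of $K$ to form \emph{long columns} in $\Fq^{MK}$. Choose distinct elements $\alpha_0,\ldots,\alpha_{N-1},\beta_0,\ldots,\beta_K$ of $\Fq$. The user draws a polynomial $f$ of degree less than $N'$ with coefficients in $\Fq^{P\times MK}$, uniformly subject to
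\[
f(\beta_k)=(\mathbf 0,\ldots,\mathbf 0,\bC,\mathbf 0,\ldots,\mathbf 0),\qquad k\in[0:K),
\]
where $\bC$ is in block $k$. Server $n$ receives $\bZ_n=f(\alpha_n)$. By interpolation, any $T$ of these matrices are jointly uniform. For a long column $\mathbf w$, any $N'$ of the products $\bZ_n\mathbf w$ determine $f(x)\mathbf w$, and hence the desired results for $\mathbf w$.

The next lemma lets a server contribute $\bZ_n\mathbf w$ for columns that it never reads. It is the multicast of \cite{MAN}, with one virtual receiver for each possible query.

\begin{Lemma}\label{lem:hint}
Let $p\in(0,1]$ be rational. There are an integer $\ell$ and a linear function $\mathbf h$ of $\mathbf V\in\Fq^{MK\times\ell}$, called the hint, with the following properties. The length of $\mathbf h$ is $P\ell(1-p)/p$, which is a multiple of $N!$. For every $\bZ\in\Fq^{P\times MK}$ there is a linear map $\Lambda_{\bZ}$ such that $\bZ\mathbf V-\Lambda_{\bZ}\mathbf h$ depends on only $p\ell$ columns of $\mathbf V$, determined by $\bZ$.
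\end{Lemma}

\begin{proof}
Take a list $\bG_0,\ldots,\bG_{\mu-1}$ containing every matrix in $\Fq^{P\times MK}$, with $p\mu$ an integer. Index the columns $\mathbf v_{\mathcal I}$ by the sets $\mathcal I\subseteq[0:\mu)$ of size $p\mu$. The hint consists of
\[
\mathbf h_{\mathcal J}=\sum_{i\in\mathcal J}\bG_i\mathbf v_{\mathcal J\setminus\{i\}},\qquad|\mathcal J|=p\mu+1.
\]
There are $\binom\mu{p\mu+1}\leq\frac{1-p}p\binom\mu{p\mu}$ such sets. Let $\bZ=\bG_k$. The columns with $k\in\mathcal I$ form a fraction $p$ of all columns. For every other $\mathcal I$, the difference $\bZ\mathbf v_{\mathcal I}-\mathbf h_{\mathcal I\cup\{k\}}$ involves only those columns. This defines $\Lambda_{\bZ}$. Repeating the construction and padding with zeros gives the stated length.
\end{proof}

\subsection{A Scheme for Every Access above the Threshold}

We may assume $N\rho=S+1+(N'-1)p$ with rational $p\in(0,1]$. Use one segment $\mathbf V_{\mathcal R}$ of $\ell$ long columns for each set $\mathcal R$ of $S+1$ servers, and let $\mathbf h_{\mathcal R}$ be its hint. A server $n\in\mathcal R$ reads the whole segment and sends $\bZ_n\mathbf V_{\mathcal R}$. A server $n\notin\mathcal R$ reads a fraction $p$ of it and sends $\bZ_n\mathbf V_{\mathcal R}-\Lambda_{\bZ_n}\mathbf h_{\mathcal R}$.

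The hints have total length $h=\frac{PL}K\cdot\frac{1-p}p$. Each server also sends $h/N'$ linear combinations of the hints of the segments that it reads in full. For any fixed $N'$ servers, (F1) gives a choice of coefficients under which they send each hint symbol exactly once. The corresponding determinant is thus a nonzero polynomial. By (F2), one choice lets every $N'$ servers deliver all hints.

The user recovers the hints, restores the products $\bZ_n\mathbf V_{\mathcal R}$, and interpolates. Privacy holds because the queries are unchanged. The access is $(S+1+(N'-1)p)/N=\rho$, and the download is
\[
\frac{PL}K\Big(N'+\frac{1-p}p\Big)=PL\cdot\frac{N'-1}{N'-T}\cdot\frac{N\rho-S}{N\rho-S-1}.
\]
This proves Theorem \ref{thm:collude}(a).

\subsection{Sending a Hint without Extra Download}

Take $p=1/2$ and two segments $\mathbf V,\mathbf V'$ of $\ell$ long columns. View the hint $\mathbf h$ of $\mathbf V$ as a $P\times\ell$ matrix. Fix a set $\mathcal H$ of $T-1$ servers. Put $\Lambda_n=\Lambda_{\bZ_n}$ for $n\in\mathcal H$, and $\Lambda_n=0$ otherwise. Let $\psi$ be the scalar polynomial of degree $N'-1$ with $\psi(\beta_K)=1$ whose roots are $\beta_0,\ldots,\beta_{K-1}$ and the $\alpha_n$ with $n\in\mathcal H$.

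The user draws, independently of $f$, a uniform polynomial $g$ of degree less than $N'$ that vanishes at $\beta_0,\ldots,\beta_{K-1}$. Its coefficients are linear maps $\Fq^{MK\times\ell}\to\Fq^{P\times\ell}$. Server $n$ receives $\bZ_n$ and the linear map
\[
U_n(\mathbf X)=g(\alpha_n)(\mathbf X)-\Lambda_n\big(f(\beta_K)\mathbf X\big).
\]
Given $f$, any $T$ of these maps are jointly uniform, so privacy holds. The server sends
\[
\bZ_n\mathbf V'+\psi(\alpha_n)\mathbf h\qquad\text{and}\qquad\bZ_n\mathbf V-\Lambda_n\mathbf h+U_n(\mathbf V').
\]
Any $N'$ first components determine $f(x)\mathbf V'+\psi(x)\mathbf h$. This gives the desired results for $\mathbf V'$, and also $\mathbf h'=f(\beta_K)\mathbf V'+\mathbf h$. Adding $\Lambda_n\mathbf h'$ to the second component gives the value of $f(x)\mathbf V+g(x)(\mathbf V')$ at $\alpha_n$. Interpolation then gives the desired results for $\mathbf V$.

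The rate is $K/N'=1-T/N'$. A server in $\mathcal H$ reads only $\mathbf V'$ and half of $\mathbf V$. Running independent copies for the $N$ cyclic shifts of $\mathcal H$ gives access $1-(T-1)/(4N)$.

\section{Converse}\label{sec:converse}

We spread the entropy of each answer as evenly as possible over the symbols read, which gives each server a density at each symbol. We then show that the largest density at a symbol is spent on interference. So only symbols with a second reader contribute to decoding, and this limits the rate.

Throughout, $\bC$ is uniform on $\Fq^{P\times M}$. Unless a query appears in the conditioning, entropies are taken over $\bW$ alone, with the demand and the queries fixed. The symbol $\EE$ averages over the demand and the queries. For $\cY\subseteq\Omega$ and a function $e$, put
\[
\bar\cY=\Omega\setminus\cY,\qquad\av e_{\cY}=\frac PM\sum_{x\in\cY}e(x),
\]
so that $\av1_\Omega=PL$. A \emph{cell} is a subset $\cB$ of one column of $\Omega$. Its \emph{partial sum} is $\bC_{\cB}\bW_{\cB}\in\Fq^P$, where $\bC_{\cB}$ consists of the columns of $\bC$ for the files in $\cB$. We often use the elementary fact
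\begin{equation}\label{eq:indep}
I(U;V'|V)=0\quad\Longrightarrow\quad I(\bA;U|V)\leq I(\bA;U|V,V').
\end{equation}

\subsection{Densities}

A set function is a \emph{polymatroid} if it is monotone, submodular, and zero on the empty set.

\begin{Lemma}[\cite{Fuj}]\label{lem:density}
Let $F$ be a polymatroid on the unions of the parts of a partition of $\Omega_0\subseteq\Omega$. There is a function $e:\Omega_0\to[0,\infty)$, constant on each part, such that $\av e_{\cY}\leq F(\cY)$ for every such union $\cY$. Equality holds for $\cY=\{e\leq\theta\}$, for every $\theta$.
\end{Lemma}

\begin{proof}
Choose a nonempty $\cY_1$ minimizing $F(\cY)/\av1_{\cY}$, and let $e$ equal this minimum on $\cY_1$. Recurse on the remaining parts with the polymatroid $F(\cdot\cup\cY_1)-F(\cY_1)$. By minimality the successive values are nondecreasing, so equality on sublevel sets follows by telescoping. The inequality follows by induction from $F(\cY)\geq F(\cY\cap\cY_1)+F(\cY\cup\cY_1)-F(\cY_1)$.
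\end{proof}

We call $e$ the \emph{density} of $F$, with ties broken by a fixed rule. The next lemma shows that a bounded density nearly survives the disclosure of partial sums, even if the cells depend on the demand.

\begin{Lemma}\label{lem:stable}
Let $P$, $b$, and $1/\tau$ be positive integers. The following holds for all $L$ once $q$ and $M$ exceed a constant depending only on $P,b,\tau$. Let $\bA$ be a fixed function of $\bW$. Let $e:\Omega\to[0,\Theta]$ be a fixed function with $\av e_{\cY}\leq H(\bA|\bW_{\bar\cY})$ for all $\cY\subseteq\Omega$. Consider a random family of disjoint cells, at most $b$ per column, that may depend on the uniform matrix $\bC$. The family and $\bC$ are jointly independent of $\bW$. If $\cY$ is the union of the cells and $\Gamma$ is the list of their partial sums, then
\[
\EE\big[\av e_{\cY}-H(\bA|\Gamma,\bW_{\bar\cY})\big]\leq3\tau\big(H(\bA)+\Theta PL\big).
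\]
\end{Lemma}

\begin{proof}
\emph{Step 1: deterministic blocks.} Put $p(x)=\Pr(x\in\cY)$ and $\kappa=\tau^3/b$. In each column, and for each $i=1,\ldots,1/\tau$, form a \emph{block} from the positions with $\lfloor p(x)/\tau\rfloor=i$. Call a position $x$ of a block \emph{exposed} if $x\in\cY$ and the cell of $x$ has fewer than $\kappa M$ positions in that block. While some position is exposed with probability greater than $\tau$, delete one such position from its block. Exposure always refers to the current blocks.

In any realization, at most $b\kappa M$ positions of a block are exposed at the moment of their deletion, since each cell accounts for at most $\kappa M$. Taking expectations, a block loses at most $b\kappa M/\tau=\tau^2M$ positions. Hence a column loses at most $\tau M$. Let $\tilde p=i\tau$ on each final block of level $i$, and $\tilde p=0$ elsewhere. Then
\begin{equation}\label{eq:round}
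\av{e\tilde p}_\Omega\geq\av{ep}_\Omega-2\tau\Theta PL=\EE\av e_{\cY}-2\tau\Theta PL.
\end{equation}

Order the final blocks by nondecreasing level. For a block $\cG$, let $\bW_{<\cG}$ consist of the symbols in earlier blocks or in no block. Put $h_{\cG}=I(\bA;\bW_{\cG}|\bW_{<\cG})$. Then $\sum_{\cG}h_{\cG}\leq H(\bA)$. The sum of $h_{\cG}$ over blocks of level at least $i$ is $H(\bA|\bW_{\{\tilde p<i\tau\}})\geq\av e_{\{\tilde p\geq i\tau\}}$. Summing over $i$ gives
\begin{equation}\label{eq:levels}
\sum_{\cG}\tilde p(\cG)h_{\cG}\geq\av{e\tilde p}_\Omega.
\end{equation}

\emph{Step 2: reduction to one block.} Fix a realization. Call the intersection of a cell with $\cG$ \emph{large} if it has at least $\kappa M$ positions. Let $\cG^0$ be the set of positions of $\cG$ in no large intersection. Let $V_{\cG}$ consist of $\bW_{\cG^0}$ and the partial sums of the large intersections. Let $V$ consist of all the $V_{\cG}$ and the symbols in no block. Then $(\Gamma,\bW_{\bar\cY})$ is a function of $V$. The chain rule and \eqref{eq:indep} give
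\begin{align}
H(\bA|\Gamma,\bW_{\bar\cY})&\geq H(\bA|V)=\sum_{\cG}I(\bA;\bW_{\cG}|\bW_{<\cG},V)\notag\\
&\geq\sum_{\cG}I(\bA;\bW_{\cG}|\bW_{<\cG},V_{\cG})=\sum_{\cG}\big(h_{\cG}-I(\bA;V_{\cG}|\bW_{<\cG})\big).\label{eq:blocks}
\end{align}
For $\cB\subseteq\cG$ and $\bG\in\Fq^{P\times|\cB|}$, define $\phi_{\cB}(\bG)=I(\bA;\bG\bW_{\cB}|\bW_{<\cG},\bW_{\cG\setminus\cB})$. By the chain rule and \eqref{eq:indep} again,
\begin{equation}\label{eq:twoterms}
I(\bA;V_{\cG}|\bW_{<\cG})\leq I(\bA;\bW_{\cG^0}|\bW_{<\cG})+\min\Big\{h_{\cG},\sum_{\cB\ \mathrm{large}}\phi_{\cB}(\bC_{\cB})\Big\}.
\end{equation}

\emph{Step 3: the first term.} Order the positions of $\cG$, and expand $h_{\cG}=\sum_{x\in\cG}a_x$ by the chain rule. The numbers $a_x\geq0$ are deterministic. By \eqref{eq:indep}, the first term in \eqref{eq:twoterms} is at most $\sum_{x\in\cG^0}a_x$. A position in $\cG^0$ is either outside $\cY$ or exposed. So this term has expectation at most $(1-\tilde p(\cG)+\tau)h_{\cG}$.

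\emph{Step 4: the second term.} Fix $\cB\subseteq\cG$, and call $\bG$ \emph{heavy} if $\phi_{\cB}(\bG)>\tau h_{\cG}/b$. If the rows of $\bG_1,\ldots,\bG_k$ are jointly linearly independent, then \eqref{eq:indep} gives $\sum_i\phi_{\cB}(\bG_i)\leq h_{\cG}$. A maximal family of heavy matrices with jointly independent rows therefore has at most $b/\tau$ members. Every heavy matrix has a nontrivial combination of its rows in the row space of this family. Hence $\bC_{\cB}$ is heavy with probability at most $q^{P+Pb/\tau-|\cB|}$.

The probability that this happens for some $\cB\subseteq\cG$ with $|\cB|\geq\kappa M$ is at most $2^Mq^{P+Pb/\tau-\kappa M}$. This is at most $\tau$ for large $q$ and $M$. Outside this event the sum in \eqref{eq:twoterms} is at most $\tau h_{\cG}$. So the second term has expectation at most $2\tau h_{\cG}$.

By \eqref{eq:blocks}, $\EE H(\bA|\Gamma,\bW_{\bar\cY})\geq\sum_{\cG}(\tilde p(\cG)-3\tau)h_{\cG}$. Now apply \eqref{eq:levels} and \eqref{eq:round}.
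\end{proof}

\subsection{The Download--Access Inequality}

We state the inequality for \emph{parties}, which will be servers or groups of servers. We also allow the data outside a set $\Omega_0$ to be given to the user.

\begin{Lemma}\label{lem:main}
Consider $n_0$ parties with queries $\cQ_n$, read sets $\cX_n$, and answers $\bA_n$, together with a random set $\Omega_0\subseteq\Omega$. The demand, the queries, and $\Omega_0$ are jointly independent of $\bW$. Suppose that $\bC$ is uniform and independent of $(\Omega_0,\cQ_n)$ for each $n$. Suppose also that, in every realization, the answers and $\bW_{\bar\Omega_0}$ determine $\bC\bW$. Let $\nu(x)$ be the number of parties that read $x$, and put
\[
d_0=\frac1{PL}\sum_nH(\bA_n|\cQ_n),\qquad\mu_0=\frac{\EE|\Omega_0|}{ML},\qquad s_0=\frac1{ML}\EE\sum_{x\in\Omega_0}(\nu(x)-1)^+.
\]
For $\lambda\geq0$ and $\gamma>0$, if $q$ and $M$ exceed a constant depending only on $n_0,P,\lambda,\gamma$, then
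\[
(1+\gamma)d_0+\lambda^2s_0\geq(1+2\lambda)\mu_0-\gamma.
\]
\end{Lemma}

\begin{proof}
Put $\Theta=1+2\lambda$ and $\epsilon=\Theta/k$, with an integer $k$ to be chosen. The \emph{grid} is $\{0,\epsilon,\ldots,k\epsilon\}$. Fix a realization, and let $\bA$ be the list of all answers. Below, level sets are subsets of $\Omega_0$, and $\av\cdot$ means $\av\cdot_{\Omega_0}$.

\emph{Step 1: densities of the answers.} Since the symbols are independent, $F_n(\cY)=H(\bA_n|\bW_{\bar\cY})$ is a polymatroid on the subsets of $\Omega_0$. Its density $e_n$ depends only on $(\Omega_0,\cQ_n)$. It vanishes outside $\cX_n$, and $\av{e_n}\leq H(\bA_n)$. Put $\hat e_n=\min\{e_n,\Theta\}$ and $e_{\max}=\max_ne_n$.

Split each column of $\Omega_0$ into cells according to which of the inequalities $e_n(x)\leq\theta$ hold, over all $n$ and all grid points $\theta$. There are at most $b=(k+2)^{n_0}$ cells per column. Let $\Gamma$ list all their partial sums. For unions $\cY$ of cells, define
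\[
F'_n(\cY)=H(\bA_n|\Gamma,\bW_{\bar\cY}),\qquad F'(\cY)=H(\bA|\Gamma,\bW_{\bar\cY}).
\]
These are polymatroids, because the contents of the cells and $\bW_{\bar\Omega_0}$ remain independent given $\Gamma$. The difference $F'(\cY)-F'_n(\cY)=H(\bA|\bA_n,\Gamma,\bW_{\bar\cY})$ is monotone in $\cY$. Put
\[
\delta_n=\max_{\cY}\big(\av{\hat e_n}_{\cY}-F'_n(\cY)\big)\geq0,
\]
where $\cY$ ranges over unions of cells.

Conditioning on $(\Omega_0,\cQ_n)$ fixes the functions $\bA_n$ and $\hat e_n$ and leaves $\bC$ uniform. Apply Lemma \ref{lem:stable} to the cells of a maximizing $\cY$, with $\hat e_n$ extended by zero to $\Omega$. This gives
\begin{equation}\label{eq:delta}
\EE\sum_n\delta_n\leq3\tau(d_0+n_0\Theta)PL.
\end{equation}

\emph{Step 2: the interference dominates every density.} Let $e'$ be the density of $F'$. For a party $n$ and a grid point $\theta$, put $\cZ=\{e'\leq\theta\}$ and $\cL=\{e_n\leq\theta\}$. Both are unions of cells, and
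\begin{align*}
\theta\av1_{\cZ\setminus\cL}\geq\av{e'}_{\cZ\setminus\cL}
&\geq F'(\cZ)-F'(\cZ\cap\cL)&&\text{(Lemma \ref{lem:density})}\\
&\geq F'_n(\cZ)-F'_n(\cZ\cap\cL)&&\text{(monotonicity of $F'-F'_n$)}\\
&\geq F'_n(\cZ\cup\cL)-F'_n(\cL)&&\text{(submodularity)}\\
&\geq\av{\hat e_n}_{\cZ\setminus\cL}-\delta_n.
\end{align*}
The last step uses the definition of $\delta_n$ and $F'_n(\cL)\leq F_n(\cL)=\av{\hat e_n}_{\cL}$. Thus $\av{(\hat e_n-\theta)^+}_{\{e'\leq\theta\}}\leq\delta_n$.

If $e'(x)\leq\Theta$, round it up to the grid. If $e'(x)>\Theta$, then $(\hat e_n(x)-e'(x))^+=0$. In both cases,
\[
(\hat e_n-e')^+\leq\epsilon+\sum_{\theta\ \mathrm{in\ the\ grid}}(\hat e_n-\theta)^+\,\mathbf 1\{e'\leq\theta\}.
\]
Therefore
\begin{equation}\label{eq:eta}
\sum_n\av{(\hat e_n-e')^+}\leq\eta:=n_0\epsilon PL+(k+1)\sum_n\delta_n.
\end{equation}

\emph{Step 3: decoding on a sublevel set.} Let $\zeta=\max_{\cU\subseteq\Omega}\big(\av1_{\cU}-H(\bC\bW|\bW_{\bar\cU})\big)$, so that $0\leq\zeta\leq PL$. Except with probability at most $2^Mq^{P-\epsilon M}$, every set of at least $\epsilon M$ columns of $\bC$ has rank $P$. In that case each column of $\Omega$ contributes at most $\epsilon P$ to $\zeta$. Hence $\EE\zeta\leq2\epsilon PL$ for large $q$ and $M$.

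For a grid point $\theta$, let $\cU=\{e_{\max}\leq\theta\}$, which is a union of cells. The result $\bC\bW$ is a function of $(\bA,\bW_{\bar\cU})$, and also of $(\Gamma,\bW_{\bar\cU})$. Since $F'(\cU)\geq\av{e'}_{\cU}$ and $\hat e_n=e_n$ on $\cU$, \eqref{eq:eta} gives
\[
H(\bA|\bW_{\bar\cU})\geq H(\bC\bW|\bW_{\bar\cU})+F'(\cU)\geq\av{1+e_{\max}}_{\cU}-\zeta-\eta.
\]
On the other hand, by monotonicity and the equality in Lemma \ref{lem:density},
\[
H(\bA|\bW_{\bar\cU})\leq\sum_nF_n(\cU)\leq\sum_nF_n(\{e_n\leq\theta\})=\sum_n\av{e_n\mathbf 1\{e_n\leq\theta\}}.
\]
For each position $x$, fix a party attaining $e_{\max}(x)$, and let $\sum'_n$ denote the sum over the other parties. The terms with $e_{\max}$ cancel between the two bounds, leaving
\begin{equation}\label{eq:theta}
\av{\mathbf 1\{e_{\max}\leq\theta\}}\leq\Big\langle{\sum_n}'e_n\mathbf 1\{e_n\leq\theta\}\Big\rangle+\zeta+\eta.
\end{equation}

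\emph{Step 4: summing over the levels.} Multiply \eqref{eq:theta} by $\epsilon$ and sum over $\theta=\epsilon,\ldots,k\epsilon$. For $a\geq0$, the sum $\epsilon\sum_\theta\mathbf 1\{a\leq\theta\}$ lies between $(\Theta-a)^+$ and $(\Theta-a)^++\epsilon$, and it vanishes when $a>\Theta$. Hence
\[
\av{\Theta-e_{\max}}\leq\Big\langle{\sum_n}'e_n(\Theta-e_n)^+\Big\rangle+\xi,\qquad\xi=\Theta(n_0\epsilon PL+\zeta+\eta).
\]
We have $a(\Theta-a)^+\leq a+\lambda^2\mathbf 1\{a>0\}$ for all $a\geq0$. Only readers of $x$ have positive density at $x$, so at most $(\nu(x)-1)^+$ of the densities in $\sum'_n$ are positive. It follows that
\[
\Theta\av1\leq\sum_n\av{e_n}+\lambda^2\av{(\nu-1)^+}+\xi.
\]
Take expectations and divide by $PL$. By \eqref{eq:delta} and \eqref{eq:eta},
\[
\Theta\mu_0\leq d_0+\lambda^2s_0+\Theta\big((2n_0+2)\epsilon+3\tau(k+1)(d_0+n_0\Theta)\big).
\]
Choose $k$ large, and then $\tau$ small, depending only on $n_0,\lambda,\gamma$.
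\end{proof}

\subsection{Proof of the Upper Bounds}

Consider a scheme with access $\rho$. Fix $N'$ responsive servers and discard the rest. Put $d=D/(PL)$, and let $\nu(x)$ count the remaining servers that read $x$. By correctness, $\nu(x)=0$ is possible only if the corresponding column of $\bC$ is zero. Therefore
\begin{equation}\label{eq:excess}
\frac1{ML}\EE\sum_{x\in\Omega}(\nu(x)-1)^+\leq N'\rho-1+q^{-P}=s+o(1).
\end{equation}
We may assume that $d$ stays bounded, since otherwise the rate tends to zero along a subsequence, for which there is nothing to prove.

\subsubsection*{Grouping the Servers}
Partition the $N'$ servers into groups of size $T$, with one further group of size $t$ if $t>0$. By privacy, Lemma \ref{lem:main} applies to the groups, with $\Omega_0=\Omega$ and $d_0\leq d$. In a uniformly random partition of this kind, two given servers are in different groups with probability
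\[
1-\frac{(N'-t)(T-1)+t(t-1)}{N'(N'-1)}=\hat\sigma.
\]
Comparing each reader of $x$ with its first reader, the expected number of groups that read $x$ is at most $1+\hat\sigma(\nu(x)-1)^+$. Averaging the lemma over partitions and using \eqref{eq:excess} gives
\[
d\geq1+2\lambda-\lambda^2\hat\sigma s-o(1)
\]
for every fixed $\lambda$. If $s>0$, take $\lambda=1/(\hat\sigma s)$. If $s=0$, take $\lambda$ arbitrarily large. In both cases the rate is at most $\hat\sigma s/(1+\hat\sigma s)+o(1)$.

For $T=1$ we have $\hat\sigma=1$, and this bound is $1-1/(N'\rho)+o(1)$. Together with Section \ref{sec:one}, this proves Theorem \ref{thm:exact}.

\subsubsection*{Revealing What $T-1$ Servers Read}
Let $0<s<1$. Choose a set $\mathcal J$ of $T-1$ of the $N'$ servers, and let $\Omega_0$ be the set of positions that none of them reads. Lemma \ref{lem:main} applies to the other $N'-T+1$ servers. Indeed, $(\Omega_0,\cQ_n)$ is a function of $T$ queries, and $\bW_{\bar\Omega_0}$ determines the answers of $\mathcal J$.

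For uniform $\mathcal J$, a given server avoids $\mathcal J$ with probability $\omega=(N'-T+1)/N'$. Two given servers both avoid it with probability $\omega\sigma$. By \eqref{eq:excess}, the expected fraction of positions with at most one reader is at least $1-s-o(1)$. On average over $\mathcal J$, we thus have
\[
d_0\leq\omega d,\qquad\mu_0\geq\omega(1-s)-o(1),\qquad s_0\leq\omega\sigma s+o(1).
\]
Hence $d\geq(1+2\lambda)(1-s)-\lambda^2\sigma s-o(1)$. The choice $\lambda=(1-s)/(\sigma s)$ gives $d\geq(1-s)^2/(\sigma s)-o(1)$.

\subsubsection*{The Bound without an Access Constraint}
This is the bound of \cite{SJrobust}, and we include the short argument for general $P$. Fix the queries of a set $\mathcal T$ of $T$ responsive servers, and draw $\lfloor M/(2P)\rfloor$ independent uniform demands $\bC_i$. With probability $1-o(1)$ their rows are jointly independent, and then $\sum_iI(\bA_{\mathcal T};\bC_i\bW)\leq H(\bA_{\mathcal T})$. By privacy, $\EE I(\bA_{\mathcal T};\bC\bW)\leq o(1)\,\EE H(\bA_{\mathcal T})$. For the list $\bA$ of all $N'$ answers, this gives
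\[
\EE H(\bA)\geq\EE H(\bC\bW)+\EE H(\bA_{\mathcal T}|\bC\bW)\geq(1-o(1))\big(PL+\EE H(\bA_{\mathcal T})\big).
\]
By Han's inequality, the average of $H(\bA_{\mathcal T})$ over $\mathcal T$ is at least $(T/N')H(\bA)$. Since $D\geq\EE H(\bA)$, the rate is at most $1-T/N'+o(1)$.

This proves Theorem \ref{thm:collude}(b). With the last scheme of Section \ref{sec:many}, it also proves (c).

\end{document}
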